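\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Necessity of incremental stability for symbolic models]{Incremental stability is necessary for approximately bisimilar symbolic models of generic single-input systems under fast sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symbolic model that is approximately bisimilar to a control system can stand in for it in verification and in controller design. The standard constructions of such models assume incremental stability. It is not obvious that this assumption is needed, because a bisimulation may answer one input with another and so use feedback to hide an instability. We consider control-affine systems on a compact trapping domain of any dimension, with one bounded input, a nowhere vanishing input vector field, and the state as output. We prove that a $C^1$ open and dense set of these systems obeys the following alternative. Either the system is incrementally exponentially stable, and it has finite approximately bisimilar models for every sampling time and every error bound. Or it is not incrementally asymptotically stable, and for all small enough sampling times and error bounds it has no approximately bisimilar model with countably many states. For a class of Lur'e systems that contains the damped pendulum, the same alternative holds at all admissible input bounds but at most one. Examples show that necessity fails on open sets of systems if slow sampling or a second input is allowed.
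\end{abstract}

\maketitle

\section{Introduction}

Symbolic control replaces a differential equation by a finite or countable automaton, solves the design problem on the automaton, and carries the solution back. The replacement is faithful in both directions when the two are approximately bisimilar \cite{GP07}, so that each can reproduce the moves of the other up to a prescribed error. A basic question is therefore which control systems have approximately bisimilar symbolic models. Three groups of results bear on it:
\begin{itemize}
\item[(i)] \textbf{Models of incrementally stable systems}: Pola, Girard and Tabuada \cite{PGT08} proved that incremental global asymptotic stability ($\delta$--GAS) is sufficient. Their theorem was extended to disturbances in \cite{PT09}, and to switched systems and arbitrary sampling times in \cite{GPT10};
\item[(ii)] \textbf{Models without incremental stability}: weaker relations between a system and its models are obtained in \cite{Tab08,ZPMT12,Liu17,SMMGA26};
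\item[(iii)] \textbf{Obstructions}: non-existence results for certain unstable linear systems appear in \cite{PGT08,FT15}, and lower bounds on the size of abstractions in \cite{DG25}.
\end{itemize}
Section \ref{sec:disc} relates our results to each group.

The authors of \cite{PGT08} suggest that their stability condition is close to necessary. Their evidence is the equation $\dot x=x$, which has no countable model: two states must share a symbol, and their trajectories separate. That equation has no input, and inputs are the difficulty. The bisimulations of \cite{PGT08} need not preserve labels, so two states that separate under a common input may be kept together by different inputs. Stabilizability is indeed enough for a one-sided version of the theory \cite{Tab08}.

Nevertheless a converse holds. \emph{For a $C^1$ open and dense set of control-affine systems on a compact trapping domain, with one bounded input and a nowhere vanishing input field, countable approximately bisimilar models exist for arbitrarily small sampling times and errors if and only if the system is $\delta$--GAS} (Theorem \ref{th:main}). As in \cite{PGT08}, the output is the state. Nothing is assumed about how the model is built or about the shape of the relation, and the result covers both measurable and piecewise constant inputs.

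The proof has two parts. In Section \ref{sec:obs} we show that, with saturated inputs, the two directions of a bisimulation can be alternated so that every feedback correction pushes the two states apart, to leading order. This excludes countable models for systems that we call expanding. In Section \ref{sec:gen} we show that a smooth system which is not contracting becomes expanding after a small perturbation. Section \ref{sec:lure} treats Lur'e systems, including the pendulum, for which no perturbation is needed.

\section{Control systems and stability notions}

\subsection{Notations}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, and $M^\top$ for the transpose. Interiors are taken in $\R^n$. A \emph{domain} is a compact connected $n$-dimensional smooth submanifold with boundary of $\R^n$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning \cite{Ang02}. In estimates, $C$ denotes a constant that may change from line to line.

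\subsection{Control systems}

\begin{definition}
A \emph{control system} is a triple $\Sigma=(X,f,g)$. Here $f,g$ are $C^1$ vector fields on $\R^n$ with bounded derivatives, and $X\subseteq\R^n$ is a closed set on which $g$ does not vanish and which is forward invariant for
\[
\dot x=f(x)+u\,g(x).
\]
An \emph{input} is a measurable function $u$ with values in $[-1,1]$.
\end{definition}

Any other nondegenerate compact input interval reduces to this one. We write $\x(t,x,u)$ for the state reached at time $t$ from $x$ under $u$, and $\Phi(t,x,u)$ for its derivative with respect to $x$. Thus $\dot\Phi=(Df+uDg)\Phi$ and $\Phi(0)=I$. On bounded time intervals, $\x$ and $\Phi$ depend continuously on $(x,u)$, uniformly in $t$, when inputs carry the weak$^*$ topology. This standard fact follows from the Arzel\`a--Ascoli theorem and uniqueness of solutions, since the equations are affine in $u$.

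For a domain $X$, let $\mathcal S(X)$ be the set of pairs $(f,g)$ of $C^1$ vector fields on $X$ such that $g$ does not vanish and both $f+g$ and $f-g$ point strictly inward along $\partial X$. It is open in the $C^1$ norm. We view its elements as control systems by extending $f$ and $g$ with compact support. For each $\Sigma\in\mathcal S(X)$, the distance to $\partial X$ increases at a uniform rate along trajectories near $\partial X$. Hence there is a compact forward invariant set
\begin{equation}\label{eq:X1}
X_1\subset\operatorname{int}X\quad\text{that contains every trajectory from time $1$ on.}
\end{equation}

\subsection{Stability notions}
Put $\Lambda(t)=\sup\|\Phi(t,x,u)\|$, over all $x\in X$ and all inputs $u$.

\begin{definition}[\cite{Ang02,LS98}]
A control system is \emph{$\delta$--ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
\[
|\x(t,x,u)-\x(t,y,v)|\le\beta(|x-y|,t)+\gamma(\|u-v\|_\infty)
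\]
for all $x,y\in X$, $t\geq0$ and inputs $u,v$. It is \emph{$\delta$--GAS} if such an inequality holds whenever $u=v$. It is \emph{contracting} if $\Lambda(t)<1$ for some $t>0$.
\end{definition}

The opposite behavior is described by the next notion. It does not ask for an unstable equilibrium, and the input may depend on the vector to be expanded.

\begin{definition}\label{def:exp}
A control system is \emph{expanding} if there is a nonempty compact set $K\subseteq X$ such that, for every $x\in K$ and every unit vector $v$, there are $t>0$ and an input $u$ with
\[
\x(t,x,u)\in\operatorname{int}K,\qquad|\Phi(t,x,u)v|>1 .
\]
\end{definition}

\begin{proposition}\label{pr:basic}
Let $X$ be a domain. A contracting system in $\mathcal S(X)$ is $\delta$--ISS, with $\beta(s,t)=Ce^{-\lambda t}s$ for some $\lambda>0$. The contracting systems and the expanding systems form open subsets of $\mathcal S(X)$.
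\end{proposition}

\begin{proof}
Since $\Lambda$ is submultiplicative, contraction gives $\Lambda(t)\le Ce^{-\lambda t}$. Join $x$ to $y$ by a path in $X$ of length at most $C|x-y|$, and $u$ to $v$ by a segment. Differentiating the solution along this family gives
\[
|\x(t,x,u)-\x(t,y,v)|\le C\Lambda(t)|x-y|+C\|u-v\|_\infty\int_0^t\Lambda(s)\,ds .
\]
For fixed $t$, both $\x$ and $\Phi$ depend continuously on $(f,g)\in\mathcal S(X)$, uniformly in $x$ and $u$. So contraction is an open condition. So is expansion, because its conditions are open and the pairs $(x,v)$ range over a compact set.
\end{proof}

\section{Approximate bisimulation}

A \emph{transition system} consists of a set of states $Q$, labelled transitions $q\to q'$ between states, and an output map $H:Q\to\R^n$. The following is \cite[Definition 3.2]{PGT08}. Labels play no role in it, and we omit them.

\begin{definition}
Transition systems $T_1$ and $T_2$ are \emph{$\varepsilon$--bisimilar} if there is a relation $R\subseteq Q_1\times Q_2$ that projects onto both factors and such that, for all $(q_1,q_2)\in R$:
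\begin{itemize}
\item[(i)] $|H_1(q_1)-H_2(q_2)|\le\varepsilon$;
\item[(ii)] for each $q_1\to q_1'$ there is $q_2\to q_2'$ with $(q_1',q_2')\in R$;
\item[(iii)] for each $q_2\to q_2'$ there is $q_1\to q_1'$ with $(q_1',q_2')\in R$.
\end{itemize}
We then call $T_2$ an \emph{$\varepsilon$--model} of $T_1$. It is finite or countable if $Q_2$ is.
\end{definition}

A control system $\Sigma$ and a time $\tau>0$ define two \emph{sampled systems}. Both have state set $X$, output $H(x)=x$ and transitions $x\to\x(\tau,x,u)$. In $T_\tau(\Sigma)$ every input $u$ is allowed. In the digital system $T^{\rm d}_\tau(\Sigma)$ only constant inputs are.

The next two statements are essentially those of \cite{PGT08,GPT10}. We prove them in the form that we need.

\begin{lemma}\label{le:net}
Let $T$ have a compact state set $X\subset\R^n$ and output $H(x)=x$. Let $D$ be a continuous metric on $X$ with $D(x,y)\ge|x-y|$, and let $0<\varepsilon'<\varepsilon$. Suppose that whenever $D(x,y)\le\varepsilon$ and $x\to x'$, there is $y\to y'$ with $D(x',y')\le\varepsilon'$. Then $T$ has a finite $\varepsilon$--model.
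\end{lemma}

\begin{proof}
Take as states a finite $(\varepsilon-\varepsilon')$-net of $(X,D)$, with the inclusion as output. Let $q\to q'$ when some successor of $q$ in $T$ is within $D$-distance $\varepsilon-\varepsilon'$ of $q'$. By the triangle inequality, the relation $D(x,q)\le\varepsilon$ has the required properties.
\end{proof}

\begin{proposition}\label{pr:suff}
If $X$ is compact and $\Sigma$ is $\delta$--GAS, then both sampled systems have finite $\varepsilon$--models for all $\tau,\varepsilon>0$.
\end{proposition}

\begin{proof}
Put $w_k=2-2^{-k}$ and
\[
D(x,y)=\sup_{k\ge0,\,u}w_k|\x(k\tau,x,u)-\x(k\tau,y,u)| .
\]
This is a metric with $|x-y|\le D(x,y)\le2\beta(|x-y|,0)$. Choose $N\ge1$ with $2\beta(\varepsilon,N\tau)\le\varepsilon/2$. If $D(x,y)\le\varepsilon$, then successors $x',y'$ under a common input satisfy
\[
D(x',y')\le\varepsilon\max\{1/2,\ w_0/w_1,\dots,w_{N-1}/w_N\}<\varepsilon .
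\]
Apply Lemma \ref{le:net}.
\end{proof}

\section{An obstruction to symbolic models}\label{sec:obs}

We now show that feedback cannot hide expansion from a bisimulation when sampling is fast.

\begin{theorem}\label{th:obs}
Let $\Sigma$ be an expanding control system. There is $\mu>0$ such that, for all $\tau\in(0,\mu]$ and $\varepsilon\in[0,\mu/2]$, neither $T_\tau(\Sigma)$ nor $T^{\rm d}_\tau(\Sigma)$ has a countable $\varepsilon$--model.
\end{theorem}

Here $X$ need not be compact, and no relation between $\tau$ and $\varepsilon$ is required. The proof studies pairs of states that share a symbol. Call a symmetric relation $S\subseteq X\times X$ a \emph{$\mu$--matching} if there is $\tau\in(0,\mu]$ such that every $(x,y)\in S$ has these two properties:
\begin{itemize}
\item $|x-y|\le\mu$;
\item for each constant $a\in\{-1,1\}$ there is an input $u$ with $(\x(\tau,x,a),\x(\tau,y,u))\in S$.
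\end{itemize}
A $\mu$--matching is also a $\mu'$--matching for $\mu'\ge\mu$. The next lemma says that matched states can be separated almost as fast as if they had to use a common input.

\begin{lemma}\label{le:core}
Fix $\bar x\in X$, an input $\bar u$, a time $\bar t>0$ and $\eta\in(0,1)$. There is $\mu>0$ with the following property. If $S$ is a $\mu$--matching, $(x_0,y_0)\in S$ and $|x_0-\bar x|\le\mu$, then some $(x',y')\in S$ satisfies
\[
|x'-\x(\bar t,\bar x,\bar u)|\le\eta,\qquad
|x'-y'|\ge(1-\eta)\,|\Phi(\bar t,\bar x,\bar u)(x_0-y_0)| .
\]
\end{lemma}

\begin{proof}
We let $\mu\to0$. Constants do not depend on $\mu,\tau,S,x_0,y_0$, and $o(1)$ is uniform in $\tau,S,x_0,y_0$.

\emph{Step 1: a saturated reference.} Put $t_k=k\tau$ and $N=\lfloor\bar t/\tau\rfloor$. Define an input $a$, equal to $a_k$ on $[t_k,t_{k+1})$, by taking $a_k=1$ if $\int_0^{t_k}(\bar u-a)\ge0$ and $a_k=-1$ otherwise. Then $|\int_0^t(\bar u-a)|\le2\tau$ for all $t$, so $a\to\bar u$ in the weak$^*$ topology. Set
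\[
z(t)=\x(t,\bar x,a),\quad A=Df(z)+aDg(z),\quad P(t)=\Phi(t_N,\bar x,a)\Phi(t,\bar x,a)^{-1}.
\]
Then $\dot P=-PA$ and $P(t_N)=I$, the matrices $P^{\pm1}$ are bounded, and
\begin{equation}\label{eq:ref}
z(t_N)=\x(\bar t,\bar x,\bar u)+o(1),\qquad P(0)=\Phi(\bar t,\bar x,\bar u)+o(1).
\end{equation}

\emph{Step 2: choosing which state leads.} We construct trajectories $x(t),y(t)$ from $x_0,y_0$ on $[0,t_N]$, with $(x(t_k),y(t_k))\in S$ for all $k$. Write
\[
w=P(x-y),\qquad\gamma=Pg(x),
\]
and let $w_k,\gamma_k$ be their values at $t_k$. Choose $\sigma_k\in\{-1,1\}$ with $\sigma_k\ip{w_k}{\gamma_k}\ge0$. If $\sigma_k=a_k$, apply $a_k$ at $x(t_k)$ and let $S$ supply an input $u$ at $y(t_k)$. Otherwise, using symmetry, apply $a_k$ at $y(t_k)$ and let $S$ supply an input $u$ at $x(t_k)$.

Since $a_k$ is saturated, $u=a_k(1-\ell)$ with $0\le\ell(t)\le2$. The deviation of $u$ from $a_k$ contributes to $\dot x-\dot y$ the term $\sigma_k\ell g(y)$ in the first case and $\sigma_k\ell g(x)$ in the second. In both cases, on $[t_k,t_{k+1}]$,
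\begin{equation}\label{eq:w}
\dot w=\sigma_k\ell\gamma+E,\qquad|E|\le C(\omega+\ell)|w| .
\end{equation}
Here $\omega$ is the supremum of $\|Df(\xi)+a(t)Dg(\xi)-A(t)\|$ over $t\le t_N$ and $\xi$ in the segment $[x(t),y(t)]$. For now we only know that $\omega\le C$. Both trajectories stay in a fixed compact subset of $X$. Therefore $|\dot\gamma|\le C$, $|\gamma|\ge c$ for a constant $c>0$, and $|w|\le C\mu$ at all times.

\emph{Step 3: the total correction is small.} Put $\ell_k=\int_{t_k}^{t_{k+1}}\ell$. By \eqref{eq:w}, the derivative of $\ip w\gamma$ is $\sigma_k\ell|\gamma|^2+O(\mu)$. The choice of $\sigma_k$ gives
\[
|\ip{w_{k+1}}{\gamma_{k+1}}|\ge|\ip{w_k}{\gamma_k}|+c^2\ell_k-C\mu\tau .
\]
Summing over $k$ yields $\sum_k\ell_k\le C\mu$. So the inputs of both trajectories are within $C\mu$ of $a$ in $L^1$, and Gronwall's inequality gives
\begin{equation}\label{eq:track}
|x(t)-z(t)|+|y(t)-z(t)|\le C\mu .
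\end{equation}
In particular $\omega=o(1)$.

\emph{Step 4: corrections do not reduce $|w|$.} On $[t_k,t_{k+1}]$ put $w^\circ(t)=w_k+\sigma_k\gamma_k\int_{t_k}^t\ell$. By the choice of $\sigma_k$, the function $|w^\circ|$ is nondecreasing, and its final value $W$ satisfies $W^2\ge|w_k|^2+c^2\ell_k^2$. Let $V$ be the maximum of $|w-w^\circ|$ on this interval. By \eqref{eq:w} there is a constant $C_1$ with
\[
V\le C_1\tau\ell_k+\zeta_k(W+V),\qquad\zeta_k:=C_1(\omega\tau+\ell_k).
\]
Step 3 shows that $\sum_k\zeta_k=o(1)$. We may therefore assume $\zeta_k\le1/4$, and then
\[
|w_{k+1}|\ge W-V\ge(1-2\zeta_k)W-2C_1\tau\ell_k .
\]
Put $s=4C_1\tau/c$, which is less than $1$ for small $\mu$. The Cauchy--Schwarz inequality gives $W\ge\sqrt{1-s^2}\,|w_k|+sc\ell_k$. Hence
\[
|w_{k+1}|\ge(1-2\zeta_k)\sqrt{1-s^2}\,|w_k| .
\]
Since $Ns^2=O(\tau)$, multiplying these inequalities gives
\[
|x(t_N)-y(t_N)|=|w_N|\ge(1-o(1))\,|P(0)(x_0-y_0)| .
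\]
The matrix $\Phi(\bar t,\bar x,\bar u)$ is invertible. So by \eqref{eq:ref} and \eqref{eq:track}, the pair $(x(t_N),y(t_N))$ has the required properties when $\mu$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:obs}]
Let $K$ be as in Definition \ref{def:exp}. For $\bar x\in K$ and a unit vector $\bar v$, take $\bar t$ and $\bar u$ from that definition. Choose $\eta$ so small that the closed $\eta$-ball about $\x(\bar t,\bar x,\bar u)$ lies in $K$, and that $(1-\eta)|\Phi(\bar t,\bar x,\bar u)v|\ge1+\eta$ for all unit vectors $v$ near $\bar v$. Apply Lemma \ref{le:core}, and cover the compact set of pairs $(\bar x,\bar v)$ by finitely many of the resulting neighborhoods. We obtain $\mu,\eta>0$ such that, in any $\mu$--matching $S$, each pair $(x,y)\in S$ with $x\in K$ and $x\neq y$ yields a pair $(x',y')\in S$ with
\[
x'\in K,\qquad|x'-y'|\ge(1+\eta)|x-y| .
\]
Iterating would violate the bound $\mu$ on distances in $S$. Hence $(x,y)\in S$ and $x\in K$ force $x=y$.

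Now let $\tau\le\mu$ and $\varepsilon\le\mu/2$, and let $R$ relate one of the sampled systems to an $\varepsilon$--model. Let $S$ consist of the pairs $(x,y)$ that are related to a common state of the model. Condition (i) gives $|x-y|\le\mu$. Condition (ii) at $x$, followed by condition (iii) at $y$, shows that $S$ is a $\mu$--matching. So distinct points of $K$ are related to distinct states. Since $K$ has nonempty interior, the model is uncountable.
\end{proof}

\section{Generic control systems}\label{sec:gen}

Proposition \ref{pr:suff} and Theorem \ref{th:obs} leave out the systems that are neither $\delta$--GAS nor expanding. Our main result shows that these are exceptional.

\begin{theorem}\label{th:main}
Let $X\subset\R^n$ be a domain. The systems that are contracting or expanding form an open and dense subset of $\mathcal S(X)$. For each of them the following are equivalent:
\begin{itemize}
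\item[(a)] for every $\mu>0$ there are $\tau,\varepsilon\in(0,\mu]$ such that $T_\tau(\Sigma)$ or $T_\tau^{\rm d}(\Sigma)$ has a countable $\varepsilon$--model;
\item[(b)] for all $\tau,\varepsilon>0$, both $T_\tau(\Sigma)$ and $T^{\rm d}_\tau(\Sigma)$ have finite $\varepsilon$--models;
\item[(c)] $\Sigma$ is $\delta$--GAS;
\item[(d)] $\Sigma$ is $\delta$--ISS;
\item[(e)] $\Sigma$ is contracting.
\end{itemize}
Moreover, an arbitrary $C^\infty$ system in $\mathcal S(X)$ is contracting if and only if {\rm(a)} holds for all systems in some $C^1$ neighborhood of it.
\end{theorem}

Only density needs a new argument. A system that is not contracting has long trajectories along which $\|\Phi\|$ does not decay. We must close up such a trajectory and turn the absence of decay into growth of every vector, with no controllability assumption. The first lemma below identifies how much control is needed for this. The second creates that control by a perturbation.

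An \emph{arc} is a triple $(x^-,x^+,M)$ consisting of an initial point, an end point and an $n\times n$ matrix. A piece of trajectory defines an arc, with $M$ its matrix $\Phi$. A \emph{chain} is a finite sequence of arcs, each starting where the previous one ends. Its matrix is the product $M_N\cdots M_1$.

\begin{lemma}\label{le:loop}
Let $\Sigma$ be a control system and let $X_1\subset\operatorname{int}X$ be compact. Let $\mathcal A$ be a family of arcs, not necessarily arising from $\Sigma$, with both points in $X_1$ and with bounded matrices. Let $c,\delta>0$, where the closed $\delta$-neighborhood of $X_1$ lies in $X$. Assume that:
\begin{itemize}
\item[(A1)] there are arbitrarily long chains in $\mathcal A$ whose matrices have norms bounded away from zero;
\item[(A2)] for each $(x^-,x^+,M)\in\mathcal A$, each $x$ with $|x-x^-|\le\delta$ and all $p,v\in\R^n$, there are $t>0$ and an input $u$ of $\Sigma$ with $|\x(t,x,u)-x^+|\le\delta/2$ and
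\[
\ip p{\Phi(t,x,u)v}\ge\ip p{Mv}+c\,|M^\top p|\,|v| .
\]
\end{itemize}
Then $\Sigma$ is expanding.
\end{lemma}

\begin{proof}
Consider a chain of $N$ arcs with matrix $\Psi$, a state within $\delta$ of its initial point, and a unit vector $v_0$. Choose a unit vector $p_N$ with $|\Psi^\top p_N|=\|\Psi\|$ and $\ip{\Psi^\top p_N}{v_0}\ge0$. Put $p_{j-1}=M_j^\top p_j$. Apply (A2) to the arcs in turn, using $p_j$ and $v_{j-1}$ on the $j$th arc, and call the resulting vector $v_j$. The numbers $s_j=\ip{p_j}{v_j}$ satisfy
\[
s_j\ge s_{j-1}+c|p_{j-1}||v_{j-1}| .
\]
Thus $s_1\ge c\|\Psi\|$ and $s_j\ge(1+c)s_{j-1}$. The trajectory ends within $\delta/2$ of the end of the chain, and $|v_N|\ge c(1+c)^{N-1}\|\Psi\|$.

Call a chain a \emph{loop} if its two ends are less than $\delta/2$ apart. If some loop has $c(1+c)^{N-1}\|\Psi\|>1$, then $\Sigma$ is expanding, with $K$ the closed $\delta$-ball about its initial point. Suppose instead that all loops satisfy $\|\Psi\|\le c^{-1}(1+c)^{1-N}$.

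Partition $X_1$ into $J$ cells of diameter less than $\delta/2$. Given a chain, cut it at its last visit to its initial cell, remove the next arc if there is one, and repeat with the remainder. No cell is used twice. So the chain consists of at most $J$ loops and at most $J$ single arcs. Every chain of $N$ arcs therefore has $\|\Psi\|\le C(1+c)^{-N}$, contrary to (A1).
\end{proof}

We now define the perturbation. Let $\Sigma\in\mathcal S(X)$ be smooth, with $f$ and $g$ extended smoothly and with compact support. Choose finitely many smooth compactly supported functions $\chi_\alpha$ and vectors $e_\alpha,\xi_\alpha$ such that:
\begin{itemize}
\item[(W1)] at each $x\in X$, the matrices $\chi_\alpha(x)e_\alpha\xi_\alpha^\top$ span $\R^{n\times n}$;
\item[(W2)] on $X\cap\operatorname{supp}\chi_\alpha$, the function $\omega_\alpha=\ip{\xi_\alpha}g$ takes values in a compact interval $I_\alpha\subset(0,\infty)$, and these intervals are pairwise disjoint.
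\end{itemize}
To do so, note that near each point of $X$ there is a basis $\xi^1,\dots,\xi^n$ with all $\ip{\xi^i}g>0$. Pair each $\xi^i$ with each standard basis vector, and use a bump function supported near the point. Pass to a finite cover of $X$, and rescale the $\xi_\alpha$ one after another to separate the intervals.

For $\eta>0$ and $r\in(0,1]$ put
\[
f_r(x)=f(x)+\eta r\sum_\alpha\chi_\alpha(x)\,e_\alpha\sin\frac{\ip{\xi_\alpha}x}r,\qquad
\Sigma_r=(X,f_r,(1+\eta)g).
\]
The $C^1$ distance from $\Sigma_r$ to $\Sigma$ is at most $C\eta$, with $C$ independent of $\eta$ and $r$. We fix any $\eta$ small enough that all $\Sigma_r$ belong to $\mathcal S(X)$. By modulating the input in phase with the ripples of $f_r$, one gains a small amount of control over every component of the state and of $\Phi$.

\begin{lemma}\label{le:pert}
There is $\kappa>0$ such that the following holds for all sufficiently small $r$. Let $\bar x(t)$, $t\in[0,1]$, be any trajectory of $\Sigma$ in $X$, with variational matrix $\bar\Phi(t)$. Let $x_0\in X$ satisfy $|x_0-\bar x(0)|\le\kappa r$, and let $\|B\|\le1$. Then $\Sigma_r$ has a trajectory $x(t)$ from $x_0$, with variational matrix $\Phi(t)$, such that
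\[
|x(1)-\bar x(1)|\le\kappa r/2,\qquad\|\Phi(1)-\bar\Phi(1)-\kappa B\|\le\kappa/2 .
\]
\end{lemma}

\begin{proof}
Let $\bar u$ be the input of $\bar x$, and put $A=Df(\bar x)+\bar uDg(\bar x)$. The functions $\chi_\alpha$ and $\omega_\alpha$ are evaluated at $\bar x(t)$. The symbols $O(\cdot)$ and $o(1)$, the latter as $r\to0$, are uniform in $t,\bar x,\bar u,x_0,B$ and $\kappa\in(0,1]$. They may depend on $\eta$.

Call a function of $t$ \emph{slow} if it differs by $o(1)$ from a function whose size and Lipschitz constant are $O(1)$. Call it \emph{negligible} if it is $O(1)$ and its integrals over all subintervals are $o(1)$. Integration by parts shows that the product of a slow function and a negligible function is negligible.

\emph{Step 1: removing resonances.} Put $h=1/(4\lceil r^{-2/3}\rceil)$, so that $r/h=o(1)$ and $h^2/r=o(1)$. Divide $[0,1]$ into blocks $[t_j,t_j+4h]$. Let $\Delta$ be the continuous function with $\Delta(0)=0$ and slopes $1,-1,1$ on $[0,h]$, $[h,3h]$, $[3h,4h]$. On the $j$th block put $d_0(t)=s_j\Delta(t-t_j)$, with $s_j\in[0,\eta/2]$. Then
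\[
d_0(0)=d_0(1)=0,\qquad|\dot d_0|\le\eta/2,\qquad d_0=O(h),\qquad\int_0^td_0=O(h^2).
\]
Define the phases $\theta_\alpha=\ip{\xi_\alpha}{\bar x+d_0g(\bar x)}/r$. We claim that the $s_j$ can be chosen so that the functions
\begin{equation}\label{eq:osc}
\chi_\alpha e^{i\theta_\alpha},\qquad
\chi_\alpha\chi_\beta e^{i(\theta_\alpha+\theta_\beta)},\qquad
\chi_\alpha\chi_\beta e^{i(\theta_\alpha-\theta_\beta)}
\end{equation}
are all negligible, where $\alpha\ne\beta$ is required in the last one only.

Each of them has the form $\psi(\bar x)\exp(i\ip\xi{\bar x+d_0g(\bar x)}/r)$. By (W2), $|\ip\xi g|$ is bounded away from zero on $X\cap\operatorname{supp}\psi$. Freezing $\psi(\bar x)$ and $g(\bar x)$ at the start of each block changes the function by $O(h+h^2/r)=o(1)$. Consider a block on which the frozen $\psi$ is not zero, and put $\omega=\ip\xi{g(\bar x(t_j))}$. Let $I$ be one of the three intervals of the block on which $d_0$ is affine. The integral of the frozen function over $I$ has modulus at most $C|Z(s_j)|$, where
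\[
Z(s)=\int_Ie^{i\ip\xi{\bar x(t)}/r}\,e^{\pm is\omega t/r}\,dt .
\]
By Plancherel's theorem,
\[
\int_\R|Z(s)|^2ds=2\pi r|I|/|\omega|=O(rh).
\]
Sum this over the three intervals and the finitely many functions in \eqref{eq:osc}. It follows that a single $s_j\in[0,\eta/2]$ makes all these integrals $O(\sqrt{rh})$. There are $O(1/h)$ blocks, which together contribute $O(\sqrt{r/h})$, and an incomplete block contributes $O(h)$. This proves the claim.

\emph{Step 2: the input.} Put $z_0=(x_0-\bar x(0))/r$, so that $|z_0|\le\kappa$. Put $m(t)=6t(1-t)$, which has integral $1$. Let $a_\alpha(t)$ and $b_\alpha(t)$ be the solutions of least norm of
\begin{align}
\frac\eta2\sum_\alpha\chi_\alpha^2\omega_\alpha a_\alpha\,e_\alpha\xi_\alpha^\top
&=m(t)\,\bar\Phi(t)\bar\Phi(1)^{-1}B\,\bar\Phi(t)^{-1},\label{eq:a}\\
\frac\eta2\sum_\alpha\chi_\alpha^2\omega_\alpha b_\alpha\,e_\alpha
&=-m(t)\,\bar\Phi(t)z_0/\kappa .\label{eq:b}
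\end{align}
By (W1) and (W2), the left sides are surjective linear maps of the unknowns, depending smoothly on a point of the compact set $X$. So $a_\alpha$ and $b_\alpha$ have size and Lipschitz constant $O(1)$. They vanish at $t=0$ and $t=1$. Set
\[
d_1=\sum_\beta\chi_\beta\,(b_\beta\cos\theta_\beta-a_\beta\sin\theta_\beta),\qquad d=d_0+\kappa rd_1 .
\]
By Step 1, $d_1$ is negligible, and so is
\begin{equation}\label{eq:mean}
i\chi_\alpha d_1e^{i\theta_\alpha}-\tfrac12\chi_\alpha^2(a_\alpha+ib_\alpha).
\end{equation}
Since $r\dot\theta_\alpha=O(1)$, we have $|\dot d|\le\eta/2+O(\kappa)\le\eta$ for small $\kappa$. Then $(\bar u+\dot d)/(1+\eta)$ is an input of $\Sigma_r$. Its trajectory from $x_0$ solves
\[
\dot x=f_r(x)+(\bar u+\dot d)\,g(x).
\]

\emph{Step 3: the state.} Let $G_s$ be the flow of $g$, and put $y=G_{-d}(x)$. Then $y=x$ at $t=0$ and $t=1$. Since $G_s$ preserves $g$ and $d=O(h)$,
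\begin{align*}
\dot y&=DG_{-d}(x)f_r(x)+\bar ug(y)\\
&=f(y)+\bar ug(y)+d\,k(y)+(f_r-f)(x)+O(h^2),
\end{align*}
where $k=(Df)g-(Dg)f$. Gronwall's inequality gives $y-\bar x=O(h)$, and hence $x-\bar x=O(h)$. Put $z=(y-\bar x)/r$ and $\phi_\alpha=\ip{\xi_\alpha}x/r$. Then
\[
\dot z=Az+\frac dr\,k(\bar x)+\eta\sum_\alpha\chi_\alpha e_\alpha\sin\phi_\alpha+o(1).
\]
We have $\int_0^td/r=o(1)$, and $\bar\Phi^{-1}k(\bar x)$ has Lipschitz constant $O(1)$. Variation of constants and integration by parts therefore give
\begin{equation}\label{eq:z}
z(t)=\bar\Phi(t)\Big(z_0+\eta\int_0^t\bar\Phi^{-1}\sum_\alpha\chi_\alpha e_\alpha\sin\phi_\alpha\Big)+o(1).
\end{equation}
In particular $z$ is slow. From $x=\bar x+rz+d\,g(\bar x)+O(h^2)$ we obtain $\phi_\alpha=\theta_\alpha+\ip{\xi_\alpha}z+\kappa\omega_\alpha d_1+o(1)$. Thus
\[
\chi_\alpha e^{i\phi_\alpha}
=\chi_\alpha e^{i\theta_\alpha}e^{i\ip{\xi_\alpha}z}
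+i\kappa\omega_\alpha\chi_\alpha d_1e^{i\theta_\alpha}e^{i\ip{\xi_\alpha}z}+O(\kappa^2)+o(1).
\]
The first term on the right is negligible and the second is $O(\kappa)$. So \eqref{eq:z} gives $z=O(\kappa)+o(1)$. We may then replace $e^{i\ip{\xi_\alpha}z}$ by $1$ in the second term. Using \eqref{eq:mean},
\begin{equation}\label{eq:avg}
\chi_\alpha e^{i\phi_\alpha}=\frac\kappa2\chi_\alpha^2\omega_\alpha(a_\alpha+ib_\alpha)+O(\kappa^2)+\text{a negligible function}.
\end{equation}
Insert the imaginary part of \eqref{eq:avg} into \eqref{eq:z} at $t=1$. By \eqref{eq:b} the main term cancels $z_0$, so that
\begin{equation}\label{eq:end1}
(x(1)-\bar x(1))/r=z(1)=O(\kappa^2)+o(1).
\end{equation}

\emph{Step 4: the variational matrix.} Along $x$ we have
\[
\dot\Phi=\Big(A+\dot d\,Dg(\bar x)+\eta\sum_\alpha\chi_\alpha e_\alpha\xi_\alpha^\top\cos\phi_\alpha+o(1)\Big)\Phi .
\]
Hence $\Phi$ is slow. Also $\dot d$ is negligible. By the real part of \eqref{eq:avg} and by \eqref{eq:a}, the matrix $Y=\bar\Phi^{-1}\Phi$ satisfies
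\[
Y(t)=I+\kappa\bar\Phi(1)^{-1}B\int_0^tmY+O(\kappa^2)+o(1).
\]
This first gives $Y=I+O(\kappa)+o(1)$, and then
\begin{equation}\label{eq:end2}
\Phi(1)=\bar\Phi(1)+\kappa B+O(\kappa^2)+o(1).
\end{equation}
Choose $\kappa$ so small that the input is admissible and the terms $O(\kappa^2)$ in \eqref{eq:end1} and \eqref{eq:end2} are at most $\kappa/4$. For small $r$, the terms $o(1)$ are also at most $\kappa/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\Sigma\in\mathcal S(X)$ be smooth and not contracting. Take $X_1$ from \eqref{eq:X1}, and let $\mathcal A$ consist of the arcs of all trajectories of $\Sigma$ of duration $1$ in $X_1$. Their matrices have norm at most $\Lambda(1)$. For every $N$ we have $\Lambda(N+1)\ge1$, so some trajectory has $\|\Phi(N+1)\|\ge1/2$. Deleting its first unit of time leaves a chain of $N$ arcs whose matrix has norm at least $1/(2\Lambda(1))$. This is (A1).

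For nonzero $p$ and $v$, Lemma \ref{le:pert} with $B=pv^\top/(|p||v|)$ gives
\[
\ip p{\Phi(1)v}\ge\ip p{\bar\Phi(1)v}+\kappa|p||v|/2 .
\]
If $p$ or $v$ is zero, take $B=0$. So for small $r$ the system $\Sigma_r$ satisfies (A2), with $\delta=\kappa r$ and $c=\kappa/(2\Lambda(1))$. By Lemma \ref{le:loop} it is expanding. Since $\eta$ can be arbitrarily small, $\Sigma$ is a limit of expanding systems. Smooth systems are dense in $\mathcal S(X)$, so density follows. Openness is part of Proposition \ref{pr:basic}.

The implications (e)$\Rightarrow$(d)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) hold throughout $\mathcal S(X)$, by Propositions \ref{pr:basic} and \ref{pr:suff}. By Theorem \ref{th:obs}, expanding systems violate (a). This proves the equivalence. The last assertion holds because contraction is open and every other smooth system is a limit of expanding ones.
\end{proof}

Neither fast sampling nor the restriction to one input can be dropped, even generically.

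\begin{example}[Slow sampling]\label{ex:slow}
Consider $\dot x=x-x^3+u$ on $X=[-2,2]$. Each point of $K=[-1/2,1/2]$ can be steered into $\operatorname{int}K$ without leaving $K$, where $1-3x^2>0$. So the system is expanding, and hence not $\delta$--GAS.

Each of the fields $x-x^3\pm1$ has a single zero, which is hyperbolic and attracts $X$. For large $\tau$ both maps $\x(\tau,\cdot,\pm1)$ therefore have Lipschitz constant less than $1/2$. In both sampled systems the successors of $x$ form the interval $[\x(\tau,x,-1),\x(\tau,x,1)]$. Lemma \ref{le:net} gives finite $\varepsilon$--models for this $\tau$ and every $\varepsilon>0$. All of this persists under small $C^1$ perturbations.
\end{example}

\begin{example}[Two inputs]\label{ex:two}
On the disc $|x|\le2$, with inputs in the square $|u_1|+|u_2|\le1$, consider
\[
\dot x_1=-x_1+u_1+\varphi(x_1)u_2,\qquad\dot x_2=-x_2+u_2,\qquad\varphi(s)=\tfrac12\sin4s .
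\]
The input fields are independent, and all velocities point inward at the boundary. For $u=(0,1)$ the point $(0,1)$ is a hyperbolic saddle. So no $C^1$-close system is $\delta$--GAS.

Write the dynamics as $\dot x=-x+w$. Then $w_1$ ranges over $[-1,1]$. For given $w_1$, the possible values of $w_2$ form the interval $[-b(-w_1),b(w_1)]$, where
\[
b(w_1)=\min\Big\{\frac{1-w_1}{1-\varphi(x_1)},\ \frac{1+w_1}{1+\varphi(x_1)}\Big\}.
\]
Its ends are $16$-Lipschitz in $x_1$. Let a second state $y$ follow $x$ by using the same $w_1$ and the nearest possible $w_2$. This defines a Lipschitz feedback $u'$ with $|u'-u|\le C|x-y|$. The distance $D=32|x_1-y_1|+|x_2-y_2|$ then satisfies $\dot D\le-D/2$. For all sufficiently $C^1$-close control-affine systems the same feedback gives $\dot D\le-D/4$. By Lemma \ref{le:net}, their sampled systems $T_\tau$ have finite $\varepsilon$--models for all $\tau,\varepsilon>0$.
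\end{example}

\section{Lur'e systems and the pendulum}\label{sec:lure}

A generic statement does not decide any particular case. We now prove the same alternative for an explicit class. Let $L(s)=s^n+l_{n-1}s^{n-1}+\dots+l_0$ be a real polynomial and let $F\in C^2(\R)$. For $\rho>0$, let $\Sigma_\rho$ be the system
\begin{equation}\label{eq:lure}
L(d/dt)\,y+F(y)=\rho u,\qquad x=(y,\dot y,\dots,y^{(n-1)}).
\end{equation}

\begin{theorem}\label{th:lure}
Suppose that the zeros of $F''$ are isolated and that, at each such zero $y_0$, the largest real part of the roots of $L(s)+F'(y_0)$ is not zero. Let $X$ be a domain with $\Sigma_{\rho_1}\in\mathcal S(X)$. Then there is $\rho^*\in[0,\rho_1]$ such that $\Sigma_\rho$ is contracting for $0<\rho<\rho^*$ and expanding for $\rho^*<\rho\le\rho_1$. In particular, statements {\rm(a)--(e)} of Theorem \ref{th:main} are equivalent for every $\rho\in(0,\rho_1]$ other than $\rho^*$.
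\end{theorem}

In place of a perturbation, we use the fact that any small smooth change of $y$ can be produced by a small change of the forcing.

\begin{lemma}\label{le:flat}
Let $0<\rho_0<\rho$ and $t_0>0$, and suppose that $\Sigma_\rho$ is a control system on $X$. Let $\mathcal K$ be a set of pairs of an initial state in $X$ and an input on $[0,t_0]$, compact when inputs carry the weak$^*$ topology. Assume that $F''(\bar y)\not\equiv0$ along each corresponding trajectory $\bar x$ of $\Sigma_{\rho_0}$.

Then there are $c,\delta>0$ with the following property. For each such trajectory, each $x_0\in X$ with $|x_0-\bar x(0)|\le\delta$, and all $p,v$, some input of $\Sigma_\rho$ steers $x_0$ to $\bar x(t_0)$ in time $t_0$, with
\[
\ip p{\Phi(t_0)v}\ge\ip p{\bar\Phi(t_0)v}+c|p||v| .
\]
\end{lemma}

\begin{proof}
We may take $|p|=|v|=1$. There is $c_0>0$ such that, whenever $\|q\|_{C^n}\le2c_0$, the function $\bar y+q$ solves \eqref{eq:lure} with a forcing of modulus at most $\rho$. Its variational matrix at time $t_0$, written $\Phi[\bar y+q]$, depends continuously on $\bar y+q$ in the uniform norm. Moreover
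\[
\frac d{ds}\Big|_{s=0}\ip p{\Phi[\bar y+sq]v}=-\int_0^{t_0}p_n(t)\,F''(\bar y(t))\,v_1(t)\,q(t)\,dt,
\]
where $v(t)=\bar\Phi(t)v$ and $p(t)=(\bar\Phi(t_0)\bar\Phi(t)^{-1})^\top p$. These vectors never vanish, and for $2\le i\le n$ their components satisfy
\[
\dot v_{i-1}=v_i,\qquad\dot p_i=-p_{i-1}+l_{i-1}p_n .
\]
So neither $v_1$ nor $p_n$ vanishes on an interval, and the continuous function $p_nF''(\bar y)v_1$ is not identically zero.

Hence some $q\in C_c^\infty(0,t_0)$ with $\|q\|_{C^n}\le c_0$ strictly increases $\ip p{\Phi v}$. The same $q$ works for nearby elements of $\mathcal K$ and nearby $p,v$. By compactness, a uniform increase $2c>0$ can be achieved. Finally, add to $q$ the polynomial of degree less than $2n$ whose derivatives of orders $0,\dots,n-1$ form the vector $x_0-\bar x(0)$ at $0$ and vanish at $t_0$. Its $C^n$ norm is $O(\delta)$. For small $\delta$ the forcing remains admissible and the increase remains at least $c$.
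\end{proof}

\begin{proposition}\label{pr:eq}
Suppose that $\Sigma_\rho$ is a control system on $X$ and that $(y_0,0,\dots,0)\in\operatorname{int}X$. If $|l_0y_0+F(y_0)|<\rho$, if $F''(y_0)\ne0$, and if $L(s)+F'(y_0)$ has a root with positive real part, then $\Sigma_\rho$ is expanding.
\end{proposition}

\begin{proof}
The constant function $y_0$ on $[0,1]$ is a trajectory of $\Sigma_{\rho_0}$ for some $\rho_0<\rho$. Let $\mathcal A$ consist of its arc alone. The matrix of this arc has spectral radius greater than $1$, which gives (A1). Lemma \ref{le:flat} gives (A2). Apply Lemma \ref{le:loop}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lure}]
All $\Sigma_\rho$ with $\rho\le\rho_1$ belong to $\mathcal S(X)$, and $\Lambda(t)$ is nondecreasing in $\rho$. Let $\rho^*$ be the supremum of the $\rho\le\rho_1$ for which $\Sigma_\rho$ is contracting, or $0$ if there are none. Given $\rho\in(\rho^*,\rho_1]$, choose $\rho_0\in(\rho^*,\rho)$. Below, $\Lambda$ and $X_1$ refer to $\Sigma_{\rho_0}$, which is not contracting.

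A trajectory along which $F''(\bar y)\equiv0$ is constant, and $\Sigma_{\rho_0}$ has finitely many such equilibria in $X$. They lie in $\operatorname{int}X$. If the linearization at one of them has an eigenvalue with positive real part, then Proposition \ref{pr:eq} applies at a nearby point and we are done. Otherwise all these linearizations are Hurwitz, by hypothesis. Choose $t_0$ so that $\|\Phi(t_0)\|<1/2$ at each of them.

Call a trajectory of $\Sigma_{\rho_0}$ of duration $t_0$ in $X_1$ a \emph{period}. Call it \emph{good} if $\|\bar\Phi(t_0)\|\ge1/2$, and \emph{bad} otherwise. The initial states and inputs of good periods form a compact set, to which Lemma \ref{le:flat} applies. Let $\mathcal A$ consist of the arcs of trajectories made of one good period followed by finitely many bad ones, possibly none. Their matrices have norm at most $\Lambda(t_0)$.

As in the proof of Theorem \ref{th:main}, for every $N$ some trajectory of $N$ periods has a matrix of norm at least $1/(2\Lambda(1))$. If $J$ of its periods are good, this norm is at most $\Lambda(t_0)^J2^{J-N}$. Hence $J\to\infty$ with $N$. Deleting the initial bad periods does not decrease the norm and leaves a chain of $J$ arcs. This is (A1).

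For (A2), write the matrix of an arc as $M=M_2M_1$, where $M_1$ belongs to the good period. Apply Lemma \ref{le:flat} on that period to the vectors $M_2^\top p$ and $v$, and then follow the remaining periods exactly. The increase is at least
\[
c|M_2^\top p||v|\ge c|M^\top p||v|/\Lambda(t_0).
\]
After decreasing $\delta$ if necessary, Lemma \ref{le:loop} shows that $\Sigma_\rho$ is expanding.
\end{proof}

Consider the damped pendulum
\[
\ddot y+k\dot y+\omega^2\sin y=\rho u,\qquad k,\omega>0 .
\]
The zeros of $F''$ are the multiples of $\pi$. The linearization is Hurwitz at the even ones and has a positive eigenvalue at the odd ones. Theorem \ref{th:lure} therefore applies on every domain $X$ with $\Sigma_{\rho_1}\in\mathcal S(X)$.

On $X=\R^2$, Proposition \ref{pr:eq} applies for every $\rho>0$, with $y_0\ne\pi$ close to $\pi$. So the pendulum on the whole plane has no countable $\varepsilon$--model for small $\tau$ and $\varepsilon$, however strong its actuator, although it is feedback linearizable. The design in \cite[Section 6]{PGT08} works on a region around the lower equilibrium. For fine models under fast sampling, some such restriction is unavoidable.

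\section{Discussion}\label{sec:disc}

We return to the three groups of results listed in the introduction.

\textbf{Models of incrementally stable systems:} The sufficiency half of Theorem \ref{th:main} is due to \cite{PGT08}, and its validity for every sampling time to \cite{GPT10}. Our contribution is the converse. For generic systems in $\mathcal S(X)$ under fast sampling, no other choice of symbols, transitions or relation enlarges the class of systems with arbitrarily precise models. Allowing countably many states does not enlarge it either. The two hypotheses used in \cite{PGT08}, $\delta$--GAS for measurable inputs and $\delta$--ISS for digital ones, generically coincide.

\textbf{Models without incremental stability:} The constructions of \cite{Tab08,ZPMT12} give one-sided relations. The one in \cite{Liu17} compares the model with a perturbed system, and the one in \cite{SMMGA26} encloses a monotone system between two models. The last paper also notes that the available constructions based on bisimulation all rely on incremental stability. Theorem \ref{th:main} shows that, in our setting, this reliance is forced by the notion of equivalence itself.

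\textbf{Obstructions:} The closest earlier result that we know is \cite[Example 4.2]{PGT08}. The final counting argument in Theorem \ref{th:obs} is taken from there, and Lemma \ref{le:core} is what makes it work in the presence of an input. The necessary conditions in \cite{FT15} concern exact uniform bisimulations of linear systems with finite input alphabets. The bounds in \cite{DG25} concern the size of abstractions rather than the existence of bisimilar ones.

Several of our tools are borrowed. The form of Theorem \ref{th:main} follows the $C^1$ dichotomies of smooth dynamics, such as \cite{BDP03}. Lemmas \ref{le:loop} and \ref{le:pert} play the roles that the closing and perturbation lemmas of Ma\~n\'e \cite{Man82} and Franks \cite{Fra71} have in that theory. The change of variables in Step 3 of Lemma \ref{le:pert} is a nonlinear form of Goh's transformation \cite{Goh66}. Creating new directions of motion by oscillating inputs is a classical idea; see \cite{SL91}. Section \ref{sec:lure} uses the fact that $y$ is a flat output in the sense of \cite{FLMR95}.

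Three questions remain open. We do not classify the nowhere dense set of systems that are neither $\delta$--GAS nor expanding. Our perturbation is small only in $C^1$, and we do not know whether density holds in $C^2$. Finally, Examples \ref{ex:slow} and \ref{ex:two} show that a criterion for a prescribed sampling time, or for several inputs, must be weaker than $\delta$--GAS, and we do not provide one.

\begin{thebibliography}{SMMGA26}

\bibitem[Ang02]{Ang02} D.~Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control} 47 (2002), 410--421.

\bibitem[BDP03]{BDP03} C.~Bonatti, L.~J. D\'iaz and E.~R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Ann. of Math.} 158 (2003), 355--418.

\bibitem[DG25]{DG25} G.~Delimpaltadakis and G.~Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.

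\bibitem[FT15]{FT15} D.~Fan and D.~C. Tarraf. Finite uniform bisimulations for linear systems with finite input alphabets. arXiv:1510.04209.

\bibitem[FLMR95]{FLMR95} M.~Fliess, J.~L\'evine, P.~Martin and P.~Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. \emph{Internat. J. Control} 61 (1995), 1327--1361.

\bibitem[Fra71]{Fra71} J.~Franks. Necessary conditions for stability of diffeomorphisms. \emph{Trans. Amer. Math. Soc.} 158 (1971), 301--308.

\bibitem[GP07]{GP07} A.~Girard and G.~J. Pappas. Approximation metrics for discrete and continuous systems. \emph{IEEE Trans. Automat. Control} 52 (2007), 782--798.

\bibitem[GPT10]{GPT10} A.~Girard, G.~Pola and P.~Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. \emph{IEEE Trans. Automat. Control} 55 (2010), 116--126.

\bibitem[Goh66]{Goh66} B.~S. Goh. The second variation for the singular Bolza problem. \emph{SIAM J. Control} 4 (1966), 309--325.

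\bibitem[Liu17]{Liu17} J.~Liu. Robust abstractions for control synthesis: completeness via robustness for linear-time properties. In \emph{Hybrid Systems: Computation and Control}, 2017.

\bibitem[LS98]{LS98} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica} 34 (1998), 683--696.

\bibitem[Ma\~n82]{Man82} R.~Ma\~n\'e. An ergodic closing lemma. \emph{Ann. of Math.} 116 (1982), 503--540.

\bibitem[PGT08]{PGT08} G.~Pola, A.~Girard and P.~Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. \emph{Automatica} 44 (2008), 2508--2516. Numbering as in arXiv:0706.0246.

\bibitem[PT09]{PT09} G.~Pola and P.~Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. \emph{SIAM J. Control Optim.} 48 (2009), 719--733.

\bibitem[SMMGA26]{SMMGA26} A.~Saoud, A.~Makdesi, M.~Maghenem, A.~Girard and M.~Arcak. Complete abstractions of monotone control systems: from model-based to data-driven systems. arXiv:2608.06689.

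\bibitem[SL91]{SL91} H.~J. Sussmann and W.~Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991.

\bibitem[Tab08]{Tab08} P.~Tabuada. An approximate simulation approach to symbolic control. \emph{IEEE Trans. Automat. Control} 53 (2008), 1406--1418.

\bibitem[ZPMT12]{ZPMT12} M.~Zamani, G.~Pola, M.~Mazo Jr. and P.~Tabuada. Symbolic models for nonlinear control systems without stability assumptions. \emph{IEEE Trans. Automat. Control} 57 (2012), 1804--1809.

\end{thebibliography}

\end{document}
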